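# Exact Run Sizes of Mixed Level Orthogonal Arrays above a Polynomial Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a mixed level orthogonal array of strength $t\ge2$ with $N$ rows and alphabet sizes $s_1\ge\dots\ge s_n\ge2$ exists, assuming only that $N\ge n^{c}s_1\cdots s_{t-2}$, where $c$ depends on $t$. Rows may be repeated. In this range the divisibility conditions are sufficient apart from one explicit family, which a parity argument excludes. At strength two this settles the existence problem for each number of columns up to finitely many cases. At higher strengths the criterion fails if $t-2$ is replaced by $t-3$. It follows that the divisibility bound always approximates the minimal number of rows within a factor $n^c$. We also show that, for fixed $n$, this minimum can be computed exactly in polynomial time with the help of a finite table. The proofs represent an array as an integer solution of a linear system and then remove the negative entries of that solution.

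## 1. Introduction

An experimenter with $n$ factors, having $s_1\ge\dots\ge s_n\ge2$ levels, wants to know which numbers of runs $N$ admit an orthogonal array (OA) of strength $t$. Özbudak and Sezer [11] give algorithms for two bounds on the smallest such $N$. One is Rao's necessary bound. The other is a sufficient bound of Gilbert-Varshamov type, valid when all the $s_i$ are powers of one prime. The two are far apart. Our subject is the exact answer, for arbitrary alphabets.

The number of rows must be a multiple of $L$, the least common multiple of all products of $t$ of the $s_i$. Our main result, Theorem 6.1, concerns the range
$$
N\ \ge\ n^{c}\,s_1s_2\cdots s_{t-2},\qquad c=c(t). \tag{1}
$$
In this range every multiple of $L$ is a possible number of rows, with exactly one exception: $n\ge t+2$, $N=2s_1\cdots s_{t-1}$, and one of $s_1,\dots,s_{t-1}$ is $2$ modulo $4$. Alphabets may be small, and their sizes need not be comparable. For $t=2$, condition (1) is just $N\ge n^c$.

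Hedayat, Sloane and Stufken [6] posed the existence problem at strength two for $4,5,6,\dots$ factors. Chen, Ji and Lei [3] solved it for four and five factors with one case left open, and treated $t+1$ factors at every strength. Shan, Chen and Sun [15] recently solved it for six factors with nine cases left open. Their lists of exceptions contain one infinite family. Our theorem shows that no other infinite family appears for any fixed number of factors. Rains, Sloane and Stufken [13] remark on the difficulty of testing a parameter set, and [12] gives constructions of higher strength.

More is known when all alphabets have the same size $g$. Ray-Chaudhuri and Singhi [14] proved existence for large index $N/g^t$. The general theorem of Kuperberg, Lovett and Peled [10] applies once $N$ exceeds a fixed power of the number of constraints, which is far above (1) for large alphabets. Arrays of index one exist for all large $g$. For $t=2$ this is due to Chowla, Erdős and Straus [4], with a threshold polynomial in $n$. For general $t$ it follows from Keevash [9, Theorem 1.7]; see also [1]. Keevash's theorem assumes parts of comparable size and does not give a polynomial threshold. Since we need one, we prove the index one case directly.

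Several of our tools are borrowed. Signed arrays come from [14]. The exchange of rows, and their absorption into an algebraic array, follow ideas of Keevash [8]. The order in which we treat extra symbols is that of the cover down argument in [5]. The final product in Section 4 extends a construction of Wilson [16]. The finiteness argument in Section 7 resembles that of de Bruijn and Klarner [2].

We proceed as follows. Section 2 gives the necessary conditions and a factorization of the parameters. Section 3 introduces signed arrays. Section 4 constructs arrays of index one, and Section 5 treats a few large alphabets together with many small ones. Section 6 combines these to prove Theorem 6.1. Section 7 derives the results on computation, and Section 8 gives examples and limitations.

## 2. Definitions and Bounds

Throughout, $t\ge2$ is fixed and $n\ge t$. Constants in $O(\cdot)$ depend only on $t$. For a sequence $(s_i)$ we write $s_I=\prod_{i\in I}s_i$.

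**Definition 2.1.** An *array* is a multiset of rows from a product of alphabets. A *$k$-tuple* is a choice of $k$ columns and of one symbol in each. An array has *strength* $t$ if, on every set of at most $t$ columns, all tuples occur equally often. An array of strength $t$ with $N$ rows and alphabet sizes $s_1,\dots,s_n$ is an $OA(N,s_1\cdots s_n,t)$. It has *index one* and *order* $g$ if all $s_i=g$ and $N=g^t$.

### 2.1. Necessary conditions

Let $s_1\ge\dots\ge s_n\ge 2$. The number of rows of an OA is a multiple of
$$
L=\operatorname{lcm}\{s_I:|I|=t\}.
$$
Call a multiple $N$ of $L$ *exceptional* if
$$
n\ge t+2,\qquad N=2s_1\cdots s_{t-1},\qquad s_i\equiv2 \pmod 4\ \text{ for some } i\le t-1 .
$$

**Lemma 2.2.** No OA has an exceptional number of rows.

*Proof.* Divisibility forces $s_t=\dots=s_n=2$. Fix symbols in the first $t-1$ columns other than column $i$. This leaves an array of strength two with $2s_i$ rows. Take three of its binary columns $x,y,z$, with values $\pm1$.

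Each symbol of column $i$ occurs in two rows, and these rows are opposite in $x$, $y$ and $z$. Keep one row of each pair. Over these $s_i$ rows each of $xy$, $xz$, $yz$ sums to zero. Hence $s_i=\sum(1+xy)(1+xz)$ is divisible by $4$. ∎

### 2.2. A factorization of the parameters

For each prime $p$, let $w_p$ be the $t$-th largest exponent of $p$ among $s_1,\dots,s_n$. Put
$$
g=\prod_p p^{w_p},\qquad Q_i=\frac{s_i}{\gcd(s_i,g)} .
$$
Then $s_i$ divides $gQ_i$. The sum of the $t$ largest exponents of $p$ is $tw_p$ plus the total excess of the exponents over $w_p$. So a multiple of $L$ has the form
$$
N=\lambda L=\lambda\, g^t\,Q_1\cdots Q_n. \tag{2}
$$

**Lemma 2.3.** Let $\lambda'\in\{1,\lambda\}$ and $Q_i'\in\{1,Q_i\}$. Suppose there is an array of strength $t$ with alphabet sizes $gQ_i'$ and $\lambda'g^t\prod Q_i'$ rows. Then an $OA(N,s_1\cdots s_n,t)$ exists.

*Proof.* Three operations preserve strength. We may repeat all rows. We may replace each row by $Q$ copies and attach the number of the copy to the symbol in column $i$. We may merge the symbols of a column into classes of equal size. These lead from the given array to the required one. ∎

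## 3. Signed Representation

A *signed array* $\sigma$ is an integer valued function on rows, and $\|\sigma\|$ is its $\ell_1$ norm. Arrays are the nonnegative signed arrays. For a $k$-tuple $e$, let $\partial_k\sigma(e)$ be the total weight of the rows containing $e$. Strength is defined as before.

We call $\sigma$ a *$k$-trade* if $\partial_k\sigma=0$. The image of a trade under arbitrary maps of the alphabets is a trade. When the alphabets are abelian groups, $\sigma\oplus x$ denotes the translate of $\sigma$ by the row $x$.

Let $Y=\prod_j\mathbb Z_{b_j}$. For $w\in Y$, let $|w|$ be the size of its support. Define a function and a signed array on $Y$ by
$$
\phi_w(y)=\prod_{j:\,w_j\ne0}1_{\{y_j=w_j\}},\qquad
\delta_w=\bigotimes_{j:\,w_j\ne0}(1_{w_j}-1_0)\otimes\bigotimes_{j:\,w_j=0}1_0 .
$$

**Lemma 3.1.** We have $\langle\delta_w,\phi_{w'}\rangle=1_{\{w=w'\}}$. Two real functions on $Y$ have the same marginals on all sets of at most $k$ columns if and only if they have the same inner products with every $\phi_w$, $|w|\le k$.

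*Proof.* The first claim is checked one coordinate at a time. For the second, the $\phi_w$ with $w$ supported in $S$ form a basis of the functions of the coordinates in $S$. ∎

## 4. Arrays of Index One

The goal of this section is an array of index one for every order $g\ge n^{O(1)}$. Assume $n>t$. We first add a few extra symbols to an array of polynomials. A product construction then reaches every large order.

### 4.1. Arrays of polynomials

Fix a prime $P$ with $n\le P\le2n$, and distinct $a_1,\dots,a_n\in\mathbb F_P$. Let $V_0$ be a finite vector space over $\mathbb F_P$, whose size will be chosen later. Adjoin independent vectors $\epsilon_1,\dots,\epsilon_t$ and put
$$
V_k=V_0+\operatorname{span}(\epsilon_1,\dots,\epsilon_k),\qquad V=V_t .
$$

Fix $0\le k\le t$ and a set of more than $k$ columns. We identify a polynomial $f$ with the row $(f(a_i))$. For a subspace $U\subseteq V$, let $F_k(U)$ be the array of polynomials of degree less than $k$ with coefficients in $U$. Put $F_k=F_k(V)$; in particular $F_0=\{0\}$. By interpolation, $F_k(U)$ contains each $k$-tuple over $U$ once. Therefore
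$$
\big(F_k(U)\oplus d\big)-F_k(U)\ \text{ is a $k$-trade whenever } d \text{ has entries in } U. \tag{3}
$$
Translates of this trade allow us to move any union of cosets of $F_k(U)$ by $d$.

The *label* of a tuple $e$ on the columns $S$ is
$$
\operatorname{lab}(e)=\sum_{i\in S}e_i\prod_{j\in S\setminus\{i\}}(a_i-a_j)^{-1}.
$$
It is the coefficient of $X^{|S|-1}$ in the interpolating polynomial. So two tuples on $S$ have the same label exactly when they differ by an element of $F_{|S|-1}$.

For $k\ge1$, call a signed array *$(k,K)$-thin* if its weights are at most $K$ in absolute value and it is supported on at most $K$ cosets $F_{k-1}\oplus B$, where each $B$ has entries in $V_{k-1}$. For $k=0$, only the zero array is thin.

### 4.2. Removing negative rows

**Lemma 4.1.** Let $\sigma$ be $(k,K)$-thin, and suppose $\partial_k\sigma$ takes values in $\{0,1\}$. There is $K'=(nK)^{O(1)}$ with the following property. If $\Xi\subseteq V$ and $|V_0|>K'(1+|\Xi|)$, then there is an array $A\ge0$ such that:

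(a) We have
$$
A=F_k-\sigma+\sum_\rho\sum_{f\in\Phi_\rho}\rho\oplus f .
$$
Here $\Phi_\rho\subseteq F_k$, and $\rho$ runs through a list of at most $K'$ $k$-trades, each with entries in $V_k$ and $\|\rho\|\le K'$.

(b) No $(k+1)$-tuple in a row of $A$ has its label in $\Xi$.

*Proof.* For $k=0$, take a single row with entries in $V_0\setminus\Xi$. Let $k\ge1$ and $G=F_{k-1}$. In this proof, "tuple" alone means $k$-tuple.

Write $-\sigma$ as a list of rows with signs. Each has the form $B+f$, where $f\in G$ and $B$ is one of at most $2K^2$ *types*. A type records a coset representative, a sign and a copy number. Thus each pair consisting of a type and an element of $G$ occurs at most once. We shall keep a description of this kind, with $(nK)^{O(1)}$ types, all having entries in $V_{k-1}$.

*Two gadgets.* Let $\Omega^0$ be the array of polynomials over $\mathbb F_P$ of degree less than $k$. Let $\Omega^1$ be the array of monic polynomials of degree $k$. Each contains every tuple over $\mathbb F_P$ once. Two distinct rows of their union agree in at most $k$ places.

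A *splitter* with root $x$ is a copy of $(\Omega^0,\Omega^1)$ in which the zero row is identified with $x$. All its other symbols are new formal symbols, which we call *fresh*.

A *link* has two roots $x,x'$ with a common tuple $e$ on columns $S$. The symbols of the roots outside $S$ are regarded as formally distinct. Put $x_0=x$ and $x_3=x'$. Let $x_1,x_2$ be rows that contain $e$ and are fresh elsewhere. For $j=1,2,3$, take a copy of $(\Omega^0,\Omega^1)$ in which $0$ is identified with $x_{j-1}$, the row $\prod_{i\in S}(X-a_i)$ is identified with $x_j$, and the other symbols are fresh. Add the three copies, and cancel $x_1$ and $x_2$ between the two sides.

Consecutive copies share only the symbols of the cancelled row. The first and third share only those of $e$. So the link has two sides, one containing $x$ and the other $x'$, which cover the same tuples once each.

Call a tuple *fresh* if it contains a fresh symbol. Both gadgets have the following properties.

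* A row other than a root has at most $k$ root symbols. It therefore contains at most one tuple that is not fresh. That tuple lies in a root, and we call it *inherited*.
* Each fresh symbol occurs together with at most one root symbol in any given column. Hence two different fresh tuples on the same columns have different sets of fresh symbols.

*Placing gadgets.* In each round below we take $(nK)^{O(1)}$ gadgets and give their fresh symbols independent uniform values in $V_0$. A nonzero linear form in these values is uniform on $V_0$. By a union bound we can arrange that:

* fresh tuples on the same columns have distinct labels;
* these labels differ from the labels of all tuples of earlier types;
* the $(k+1)$-tuples of rows other than roots have labels outside $\Xi$.

We then use translates of the gadgets by elements of $G$, each translate at most once. The rows of the gadgets are the new types. A nonzero element of $G$ does not vanish on $k$ columns, so all fresh tuples of all the translates are distinct.

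*Round 1.* Cancel every row of $-\sigma$ by adding the trade given by a splitter, using one splitter for each type. Every tuple of the cancelled row is inherited by one new row of the same sign. Among the rows inheriting a tuple $e$, the negative rows therefore outnumber the positive ones by $\partial_k\sigma(e)\in\{0,1\}$. Each fresh tuple lies in exactly one negative row.

*Round 2.* At each inherited tuple, pair the positive rows with negative rows, and cancel each pair by a link. For a pair $B+f$, $B'+f'$, the difference $f'-f$ is determined by the two types, because it is determined on $k$ columns. So one link for each pair of types suffices. Cancel every other negative row of Round 1 by a new splitter.

All negative rows now come from this round, and their inherited tuples are pairwise distinct. The label of a fresh tuple on given columns belongs to only one negative type.

*Round 3.* For each $G$-orbit of these inherited tuples, choose a representative $e$ with entries in $V_{k-1}$. Choose a row $z_e$ that contains $e$ and is fresh elsewhere, and give its fresh symbols values so that its fresh tuples receive new, distinct labels as above.

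If a negative row $x$ has inherited tuple $e+f$, cancel it by a link with roots $x$ and $z_e+f$. One link for each type of $x$ suffices. The new negative rows are $z_e+f$, together with rows containing only fresh tuples of the link and the remaining tuples of $x$. No row $z_e+f$ is used twice.

We have now reached the following situation.

$(*)$ On any set of $k$ columns, different negative types have different labels.

All positive rows produced so far satisfy (b).

*Round 4.* We cancel the remaining negative rows against $F_k$. Put $\epsilon=\epsilon_k$. Let $W$ be the span of $V_0$ and the $\epsilon_j$ with $j\ne k$. Write $f^*$ for the coefficient of $X^{k-1}$ in $f$.

Choose a row $v$ with independent uniform entries in $V_0$. By (3), we may translate $F_k$ by $\epsilon X^k$, and then by $v$, one coordinate at a time. This turns $F_k$ into
$$
T=\{v+f+\epsilon\pi:\ f\in F_k(W),\ \pi\in\Omega^1\}.
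$$

Each negative row has the form $B+\epsilon p+f$. Here $B$ is a negative type, $p\in\mathbb F_P[X]$ has degree less than $k-1$, and $f\in F_{k-1}(W)$. For each pair $(B,p)$, choose an independent uniform $h\in F_k(V_0)$. Define maps $\psi_i:\mathbb F_P\to V_k$ by
$$
\psi_i(\alpha)=\begin{cases}B_i+\alpha\epsilon,&\alpha=p(a_i),\\ v_i+h(a_i)+\alpha\epsilon,&\text{otherwise.}\end{cases}
$$
Then $\psi(\Omega^0)-\psi(\Omega^1)$ is a trade, and $\psi(p)=B+\epsilon p$.

For $\pi\in\Omega^1$, let $Z$ be the set of columns where $\pi$ and $p$ agree, so $|Z|\le k$. We have $\psi(\pi)=v+h+\epsilon\pi+d$, where $d_i=B_i-v_i-h(a_i)$ on $Z$ and $d_i=0$ elsewhere. Let $U\subseteq V_{k-1}$ be the span of the $d_i$, so $|U|\le P^k$. Put
$$
R(B,p,\pi)=\{v+f+\epsilon\pi:\ f\in F_k(W),\ f^*\in h^*+U\}\subseteq T .
$$

We claim that these sets can be made pairwise disjoint. Sets with different $\pi$ are always disjoint. For equal $\pi$ and $(B,p)\ne(B',p')$, an intersection requires equality of two expressions of the form
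$$
h^*+\sum_{i\in Z}\beta_i\big(B_i-v_i-h(a_i)\big),\qquad\beta_i\in\mathbb F_P. \tag{4}
$$
The two polynomials $h$ are independent. If either expression depends on its $h$, equality has probability at most $1/|V_0|$.

Expression (4) is free of $h$ only when $|Z|=k$ and the $\beta_i$ are the coefficients defining the label. It then equals $\operatorname{lab}(B|_Z)-\operatorname{lab}(v|_Z)$. If the two sets $Z$ differ, equality has probability at most $1/|V_0|$ by the choice of $v$. If they coincide, then $p=p'$, hence $B\ne B'$, and $(*)$ excludes equality. There are $(nK)^{O(1)}$ expressions, so a union bound proves the claim.

Using (3), move each $R(B,p,\pi)$ by its vector $d$. The moved set contains $\psi(\pi)+f$ for every $f\in F_{k-1}(W)$. Now, for each negative row $B+\epsilon p+f$, add the trade $\big(\psi(\Omega^0)-\psi(\Omega^1)\big)\oplus f$. This cancels the negative row. It subtracts only rows of the moved sets, each at most once. The result $A$ is nonnegative and has the form (a).

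It remains to check (b) for the rows of this round. Modulo $F_k$, each is one of
$$
v+\epsilon X^k,\qquad v+d+\epsilon X^k,\qquad \psi(p')\ \text{ with } p'\in\Omega^0\setminus\{p\}.
$$
In each of these, at most $k$ entries do not involve $v$. Every other entry is $v_i$ plus a term independent of $v$. So the label of a $(k+1)$-tuple lies in $\Xi$ with probability at most $|\Xi|/|V_0|$. We include these events in the last union bound. ∎

### 4.3. Adding extra symbols

Add some *extra* symbols to $V$, the same ones in every column, and call the elements of $V$ *ordinary*. The *content* of a row or tuple is the multiset of its extra symbols. The *pattern* of a row is the tuple formed by its extra entries.

**Proposition 4.2.** One can choose $V$ with $|V|\le n^{O(1)}$ so that the following holds. For every multiset $J$ of at most $t$ extra symbols, there is an array with $n$ columns that covers exactly once each $t$-tuple whose content is contained in $J$, and covers no other $t$-tuple.

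*Proof.* We begin with a signed solution. Let $x\in V^n$ and $j\subseteq J$. Let $\Sigma_j(x)$ be the array of all rows of content $j$ that agree with $x$ in their ordinary entries. Let $H_j(x)$ be the indicator of the $t$-tuples with the same description. Then
$$
\partial_t\Sigma_j(x)=H_j(x)+\sum_{j'\subsetneq j}\gamma_{jj'}H_{j'}(x),
$$
where $\gamma_{jj'}\le n^t$ counts the placements of $j\setminus j'$ in $n-t$ columns.

Inverting this triangular system gives $H_j(x)=\partial_t\eta_j(x)$. Here $\eta_j(x)$ is $\Sigma_j(x)$ plus a combination of the $\Sigma_{j'}(x)$, $j'\subsetneq j$, with integer coefficients of size $n^{O(1)}$. By interpolation, the signed array
$$
\sum_{j\subseteq J}\ \sum_{x\in F_{t-|j|}}\eta_j(x)
$$
has the required $\partial_t$.

Consider a pattern $y$ on columns $E$, with content contained in $J$, and put $k=t-|E|$. The rows of pattern $y$, with the columns $E$ deleted, form $F_k-\sigma_y$, where $\sigma_y$ is $(k,n^{O(1)})$-thin.

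We process the patterns in order of decreasing size, keeping $\partial_t$ unchanged. We maintain two properties.

1. The rows with processed patterns form an array that covers no $t$-tuple twice.
2. For every other pattern $y$, the signed array $\sigma_y$ is thin.

Let $y$ be the next pattern. For an ordinary $k$-tuple $e$ outside $E$, the tuple $(y,e)$ has total weight one. Hence $\partial_k\sigma_y(e)$ is the number of processed rows containing $(y,e)$, which is $0$ or $1$. Apply Lemma 4.1, taking for $\Xi$ the labels of the ordinary $(k+1)$-tuples in processed rows.

Extend each resulting trade $\rho\oplus f$ to
$$
\bigotimes_{i\in E}\big(1_{y_i}-1_{f(a_i)}\big)\otimes(\rho\oplus f).
$$
This is a $t$-trade, because a set of $t$ columns either misses a column of $E$ or has exactly $k$ columns outside $E$. Add all these trades. The rows of pattern $y$ become $A$. The only other changes are in patterns strictly inside $y$. They consist of $F_k$-translates of at most $2^tK'^2$ rows with ordinary entries in $V_k$, so property 2 persists.

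Now suppose that a new row shares $t$ entries with another new or processed row. If the pattern of that row contains $y$, the two rows share a tuple $(y,e)$. This is impossible, since that tuple has total weight one and lies in no negative row. Otherwise the rows share at least $k+1$ ordinary entries, contrary to (b). So property 1 persists.

The thinness parameter of $y$ depends only on strictly larger patterns. There are $n^{O(1)}$ patterns, of at most $t+1$ sizes. Thus all the parameters $K$ and $K'$ are $n^{O(1)}$, independently of $V_0$. The processed rows lie in $n^{O(1)}$ cosets of $F_k$, so $|\Xi|\le n^{O(1)}$ as well. A space $V_0$ of size $n^{O(1)}$ therefore works at every step. Once the empty pattern is processed, all weights are nonnegative. ∎

### 4.4. All large orders

**Theorem 4.3.** There is an integer $g_0\le n^{O(1)}$ such that an array of strength $t$ and index one with $n$ columns exists for every order $g\ge g_0$.

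*Proof.* Let $m=|V|$ and $x=g/m$. By Ingham's theorem [7], the interval $[x-x^{2/3},x]$ contains a prime $q$ for all sufficiently large $x$. Put $u=g-mq$, so $0\le u\le mx^{2/3}$. If also $x\ge(n+m+1)^3$, then $n+u\le q$.

Choose distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, and a set $\mathcal U\subseteq\mathbb F_q$ of $u$ further points. Our alphabet is $(\mathbb F_q\times V)\sqcup\mathcal U$, which has $g$ symbols.

For each monic $\varphi\in\mathbb F_q[X]$ of degree $t$, take the array of Proposition 4.2 as follows. Its ordinary symbols in column $i$ are $\{\varphi(\alpha_i)\}\times V$. Its multiset $J$ consists of the roots of $\varphi$ in $\mathcal U$, with multiplicity.

Consider a $t$-tuple with content $j$. It is covered by the array of $\varphi$ exactly when $\prod_{b\in j}(X-b)$ divides $\varphi$ and $\varphi$ takes prescribed values at $t-|j|$ of the $\alpha_i$. Exactly one monic polynomial of degree $t$ meets these conditions. So the union of the arrays has index one. ∎

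## 5. Columns with Large Alphabets

When $g$ in (2) is small, a large value of $N$ must come from $\lambda$ or from the $Q_i$. We use these factors as the sides of a box.

Let $n>t$. Let $Y=\prod_j\mathbb Z_{b_j}$ have at most $n$ factors, with every $b_j$ dividing $b$. Let $M\ge1$ and $1\le r\le t+1$, and let $\tau:\{0,\dots,r\}\to\{0,\dots,t\}$ be nondecreasing.

An *$\ell$-section* of the box $\prod_{i\le r}\mathbb Z_{m_i}$ is obtained by fixing $r-\ell$ coordinates. A *filling* assigns to each cell an array on $Y$ with $M$ rows, so that the sum over every $\ell$-section has strength $\tau(\ell)$, for $0\le\ell\le r$.

Apply Theorem 4.3 with order $bg_0$, merge symbols and translate. This gives an array $\mathcal O$ of strength $t$ on $Y$ that has $D=(bg_0)^t$ rows and contains the zero row. For every array $A$ on $Y$,
$$
\sum_{y\in\mathcal O}A\oplus y=\sum_{x\in A}\mathcal O\oplus x\quad\text{has strength } t. \tag{5}
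$$

**Lemma 5.1.** If a box has a filling, so does the box obtained by adding $D$ to one side.

*Proof.* Take one layer perpendicular to that side. For each row $y$ of $\mathcal O$, append a copy of this layer with all its arrays translated by $y$. The sum over a section inside a new layer is a translate of an old sum. A section running along the extended side gains an array of strength $t$, by (5). ∎

**Proposition 5.2.** There is a constant $c_1=c_1(t)$ such that a filling exists under the following assumptions.

(i) Either $\tau(0)=0$, or else $\tau(0)=1$, $M\ge3$ and every $b_j$ divides $M$.

(ii) $b_J$ divides $Mm_I$ whenever $I\ne\emptyset$ and $|J|\le\tau(|I|)$.

(iii) Every $m_i\ge(nbM)^{c_1}$.

*Proof.* Call an array on $Y$ with $M$ rows and strength $\tau(0)$ a *tile*. By (i), some tile $A_0$ exists.

*Step 1: if $\tau(0)<|w|\le t$, then $\delta_w$ is a sum of at most $2^t$ differences of tiles.* For $\tau(0)=0$, every difference of two rows is a difference of tiles, and the claim follows.

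Let $\tau(0)=1$. Single out a column in the support of $w$. Then $\delta_w$ is a sum of $2^{|w|-2}$ signed arrays of the form
$$
\Delta(x,x')=(1_x-1_{x'})\otimes(1_\alpha-1_\beta).
$$
Here $\alpha\ne\beta$ are symbols of that column, and $x,x'$ are rows on the other columns.

Since $M\ge3$, some $x''$ differs from both $x$ and $x'$ in every column with $b_j=M$. We have $\Delta(x,x')=\Delta(x,x'')+\Delta(x'',x')$. The rows $(x,\alpha)$ and $(x'',\beta)$ agree only in columns where a tile uses each symbol at least twice. They can therefore be completed to a tile, column by column. Exchanging $\alpha$ and $\beta$ in these two rows gives another tile, and the difference is $\Delta(x,x'')$. The other term is treated in the same way.

*Step 2: a signed filling of a small box.* Choose $m_i'\equiv m_i\pmod D$ with $1\le m_i'\le D$. Condition (ii) holds for the $m_i'$, because $b^t$ divides $D$.

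Let $w\in Y$ satisfy $\tau(0)<|w|\le\tau(r)$. Put $\theta_w=M/b_{\operatorname{supp}w}$, and let $\ell$ be least with $\tau(\ell)\ge|w|$. Using the notation of Lemma 3.1 on the small box, define
$$
\gamma_w=\sum_{z:\,|z|\le r-\ell}\theta_w\,m'_{\{1,\dots,r\}\setminus\operatorname{supp}z}\ \delta_z .
$$
By (ii), this function is integer valued. By Lemma 3.1, it has the same sums as the constant $\theta_w$ over all sections of dimension at least $\ell$.

Assign to the cell $z$ the signed array
$$
\sigma_z=A_0+\sum_{\tau(0)<|w|\le\tau(r)}\big(\gamma_w(z)-\langle A_0,\phi_w\rangle\big)\delta_w .
$$
By Lemma 3.1 on $Y$, the sum of the $\sigma_z$ over an $\ell$-section has strength $\tau(\ell)$. By Step 1,
$$
\sigma_z=A_0+\sum_{\nu=1}^{K}(A_{z,\nu}-A'_{z,\nu})
$$
for suitable tiles. Here $K=(nbM)^{O(1)}$, and by adding zero terms we may take the same $K$ for all $z$.

*Step 3: removing the signs.* Replace each $-A'_{z,\nu}$ by the $D-1$ tiles $A'_{z,\nu}\oplus y$, where $y$ runs through $\mathcal O$ with one zero row omitted. This gives a list of $h=1+KD$ tiles. By (5), their sum is $\sigma_z$ plus an array of strength $t$.

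Index the list by $\mathbb Z_h$. Subdivide the cell $z$ into cells $(z,\omega)$ with $\omega\in\mathbb Z_h^r$, and put the tile with index $\omega_1+\dots+\omega_r$ in $(z,\omega)$. A section of dimension $\ell\ge1$ uses each member of each list that it meets exactly $h^{\ell-1}$ times. So we have a filling with sides $hm_i'$.

These sides are congruent to the $m_i$ modulo $D$, and they are at most $hD=(nbM)^{O(1)}$. Condition (iii) and Lemma 5.1 complete the proof. ∎

## 6. The Existence Theorem

**Theorem 6.1.** For each $t\ge2$ there is a positive integer $c=c(t)$ with the following property. Let $n\ge t$, let $s_1\ge\dots\ge s_n\ge2$, and let
$$
N\ge n^c\,s_1\cdots s_{t-2}.
$$
Then an $OA(N,s_1\cdots s_n,t)$ exists if and only if $N$ is a multiple of $L$ and is not exceptional.

*Proof.* Necessity was shown in Section 2.1. For sufficiency, write $N$ as in (2).

An array of index one and order $g$ exists if $g\ge g_0$. It also exists if $n\le t+1$: take all rows of $\mathbb Z_g^t$, or the rows of $\mathbb Z_g^{t+1}$ with sum zero. In these cases Lemma 2.3 applies.

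So assume $g<g_0$ and $n\ge t+2$. Put $T=(ng_0^{t+1})^{c_1}$. In each of the first three cases below we apply Proposition 5.2 with $b=g$ and $\tau(0)=0$, and finish with Lemma 2.3.

*Case 1: $\lambda\ge T$.* Take $r=1$, $m_1=\lambda$, $Y=\mathbb Z_g^n$, $M=g^t$ and $\tau(1)=t$. The sum of the filling is an array of strength $t$ with $\lambda g^t$ rows.

*Case 2: $Q_i\ge T$ for $t$ different columns.* Take a box whose sides are these $t$ numbers $gQ_i$. Take $Y=\mathbb Z_g^{n-t}$, $M=1$ and $\tau(\ell)=\ell$. Prefix each row of the filling by the coordinates of its cell. Fixing $t-\ell$ of these coordinates leaves an array of strength $\ell$ on $Y$. So the whole array has strength $t$.

*Case 3: there are disjoint sets of columns $I_1,\dots,I_{t+1}$ with every $Q_{I_j}\ge T$.* Take sides $Q_{I_j}$, with $Y=\mathbb Z_g^n$, $M=g^t$ and $\tau(\ell)=t$ for $\ell\ge1$. Identify the $j$-th side with $\prod_{i\in I_j}\mathbb Z_{Q_i}$.

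In each row, attach the $\mathbb Z_{Q_i}$-coordinate of its cell to the symbol in column $i$, for every $i$ in one of the $I_j$. Any $t$ columns avoid some $I_j$, and every line in direction $j$ has strength $t$. So the resulting array has strength $t$.

*Case 4: none of the above holds.* At most $t-1$ of the $Q_i$ are at least $T$. Group the others greedily into sets with product in $[T,T^2)$. At most $t$ such sets can be formed, so the product of these other $Q_i$ is less than $T^{2t+1}$. Since $Q_i\le s_i$, formula (2) gives
$$
M:=\frac{N}{s_1\cdots s_{t-1}}\le K:=g_0^tT^{2t+2}=n^{O(1)} .
$$
The hypothesis on $N$ now gives $s_{t-1}\ge n^c/K$. Choose $c$ so that this is at least $(nK^2)^{c_1}$.

Take the box with sides $s_1,\dots,s_{t-1}$, and put $Y=\prod_{j\ge t}\mathbb Z_{s_j}$. The required OA is precisely a filling with $M$ rows per cell and $\tau(\ell)=\ell+1$. Since $L$ divides $N$, condition (ii) of Proposition 5.2 holds and each $s_j$ with $j\ge t$ divides $M$. In particular $M\ge2$. If $M\ge3$, the proposition applies with $b=M$.

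If $M=2$, then $s_t=\dots=s_n=2$, and (ii) shows that $s_1,\dots,s_{t-1}$ are even. As $N$ is not exceptional, they are all divisible by $4$. Apply Proposition 5.2 with one row per cell, $b=2$, $\tau(0)=0$ and $\tau(\ell)=\ell+1$ for $\ell\ge1$. Condition (ii) holds because $2^{\ell+1}$ divides $4^\ell$.

Now add to each cell the complement of its row. Each cell then has strength one, and the other sections keep their strength. This is the required filling. ∎

## 7. Computing the Minimal Run Size

Let $N_{\min}$ be the smallest number of rows of an OA of strength $t$ with the given alphabets.

**Corollary 7.1.** We always have $L\le N_{\min}\le n^cL$. If $s_{t-1}\ge n^c$, the possible numbers of rows are exactly the nonexceptional multiples of $L$. In that case $N_{\min}=2L$ if $L$ is exceptional, and $N_{\min}=L$ otherwise.

*Proof.* We have $L\ge s_1\cdots s_t\ge2s_1\cdots s_{t-1}$, so no proper multiple of $L$ is exceptional. The number $n^cL$ satisfies (1). If $s_{t-1}\ge n^c$, so does every multiple of $L$. ∎

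The parameters outside (1) also admit a finite description.

**Theorem 7.2.** Fix $n\ge t\ge2$. There is an algorithm, polynomial in the binary length of its input, that decides whether an $OA(N,s_1\cdots s_n,t)$ exists. There is also such an algorithm that computes $N_{\min}$.

*Proof.* Sort the $s_i$ and test whether $L$ divides $N$. If $n=t$, this decides the question. Let $n>t$, suppose that $L$ divides $N$, and put $M=N/(s_1\cdots s_{t-1})$. If $M\ge n^c$, Theorem 6.1 gives the answer.

Otherwise $s_t,\dots,s_n$ all divide $M<n^c$, so there are finitely many possibilities for $(M,s_t,\dots,s_n)$. Fix one. Let $\mathcal K$ be the set of vectors of positive integers $(m_1,\dots,m_{t-1})$ for which the box has a filling with $\tau(\ell)=\ell+1$. The OA exists exactly when $(s_1,\dots,s_{t-1})\in\mathcal K$.

By Lemma 5.1, $\mathcal K$ is closed under adding $D$ to a coordinate. By Dickson's lemma, every set of vectors of nonnegative integers of a fixed length has finitely many minimal elements. Apply this in each residue class modulo $D$. It shows that $\mathcal K$ is a finite union of sets $m+D\,\mathbb Z_{\ge0}^{t-1}$. Given the finite table of these vectors $m$, membership takes boundedly many comparisons and congruence tests.

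To find $N_{\min}$, test $L,2L,\dots,n^cL$. ∎

The table depends only on $n$ and $t$. The proof gives no bound on its size.

## 8. Examples

**Strength two.** Let $N\ge n^{c(2)}$. An array exists exactly when $s_is_j$ divides $N$ for all $i<j$, unless $n\ge4$, $N=2s_1$ and $s_1\equiv2\pmod4$. For fixed $n$, only finitely many parameter sets that pass the divisibility test have smaller $N$. For $n=4,5,6$, our exceptional family is the infinite family found in [3] and [15].

**Strength three.** Take two columns with $s_1,s_2\ge n^{c(3)}$, and $n-2\ge3$ binary columns. Corollary 7.1 gives the following values.

| $s_1,\ s_2$ | $L/(s_1s_2)$ | $N_{\min}/(s_1s_2)$ |
|---|---|---|
| both divisible by $4$ | 2 | 2 |
| both even, not both divisible by $4$ | 2 | 4 |
| exactly one odd | 4 | 4 |
| both odd | 8 | 8 |

**The form of the threshold.** A power of $n$ is necessary in (1). For binary arrays, Rao's bound [6] gives $N\ge\binom{n}{\lfloor t/2\rfloor}$, so $c(t)\ge\lfloor t/2\rfloor$. We have not optimized $c(t)$, and the value from our proof is too large to decide the numerical examples of [11].

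For $t\ge3$, the product $s_1\cdots s_{t-2}$ cannot be replaced by $s_1\cdots s_{t-3}$. Take $t-2$ columns with $Q$ levels, where $6$ divides $Q$, and four columns with six levels. Then $N=36Q^{t-2}$ is a nonexceptional multiple of $L$, and $N/(s_1\cdots s_{t-3})=36Q$ is unbounded. Yet fixing symbols in the first $t-2$ columns would produce two orthogonal Latin squares of order six, which do not exist.
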